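# A Support Vector Machine Can Emulate Any Efficient Learner over a Fixed Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the ordinary hinge-loss support vector machine (SVM) can be programmed through its kernel. Take any learning algorithm that is computed by a Boolean circuit of size $s$ and returns a linear combination of fixed functions. We construct a kernel for which, under every distribution, the expected error of the SVM on $n$ examples exceeds that of the algorithm by at most $\tilde O(s/n)$. Here the algorithm is judged under the worse of the two ways of naming the classes. The kernel is randomized and depends on $n$, but not on the data. A refinement gives SVMs that attain the minimax rate, up to logarithmic factors, for boundary fragments of every Hölder smoothness $\gamma\ge1$. This result assumes a density bounded above and below, and bounded or two-sided polynomial label noise. We also prove that the loss function is essential. With squared loss, no kernel improves on $n^{-1/d}/\log n$, even for hyperplane boundaries with bounded noise. Our kernels require high-precision arithmetic and are not intended for practice.

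## 1 Introduction

Scott and Nowak [1] studied dyadic trees with polynomial classifiers at the leaves. For a Hölder-$\gamma$ Bayes decision boundary in $d$ dimensions, they gave the rate $(\log n/n)^{\gamma/(d+2\gamma-2)}$. They attributed this rate to spatial adaptivity, and judged it unlikely that any kernel could reproduce it. The underlying question is basic. A tree can inspect the data and decide where to look more closely. An SVM fixes its kernel in advance and solves one convex program. What does it lose by doing so?

Most later evidence suggests that it loses a great deal when labels are noisy. Minimizing a convex loss over linear functions can fail even if the Bayes boundary is a hyperplane [2, 3, 4]. Daniely, Linial and Shalev-Shwartz [5] proved agnostic lower bounds for arbitrary kernels and convex losses, for methods that approximately minimize the population surrogate risk. The standard upper bounds, such as those of Steinwart and Scovel [6], also pass through the surrogate risk, and so require approximating the discontinuous Bayes classifier itself. Separately, the representer theorem confines the output of a kernel machine to an $n$-dimensional space that does not depend on the labels. This leads to the dimension lower bounds of [7, 8].

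In this paper we show that a small linear space, together with an efficient algorithm for searching it, is all that an SVM needs. Whatever the algorithm does, including sorting, branching and pruning, some kernel makes the SVM do the same (Theorem 1). The training points act as the gates of a circuit, and the kernel supplies the wiring.

We then apply this construction to smooth boundary fragments with a density bounded above and below. Under bounded noise the SVM converges at the rate $n^{-\gamma/(\gamma+d-1)}$, up to logarithmic factors (Theorem 2). This is the minimax rate, and for every $\gamma>1$ it is faster than the guarantee in [1], although our class is smaller than theirs. For squared loss the intuition of [1] is correct: no kernel can exploit the extra smoothness (Theorem 3). We know of no earlier result of any of these three kinds for kernel classifiers.

The closest work in spirit is that of Abbe and Sandon [9], who emulate efficient learners by stochastic gradient descent on a specially initialized neural network. Their emulation uses the successive steps of a nonconvex optimization, whereas ours must be encoded in the minimizer of a single strictly convex program. We borrow the use of geometrically scaled layers to suppress feedback from the energy-based networks of Xie and Seung [10]. Restoring signal levels in unreliable components goes back to von Neumann [11]. We also use checksums, as in data stream sketching, and a doubling schedule, as in online learning.

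## 2 Kernel Machines and Dictionary Learners

Let $X$ be an observation, $Y\in\{\pm1\}$ its label, and $\eta(x)=\mathbf E\{Y\mid X=x\}$. The error of a real function $f$ is $\epsilon(f)=\mathbf P\{Yf(X)\le0\}$, and $\epsilon^*$ is the Bayes error. Given $n\ge2$ independent examples and a positive semidefinite kernel $K$, the SVM is

$$f_n=\operatorname*{arg\,min}_{f\in\mathcal H_K}\ \sum_{i=1}^n\bigl(1-Y_if(X_i)\bigr)_++\frac\lambda2\|f\|_K^2. \tag{1}$$

There is no unpenalized offset. All our upper bounds hold for every $\lambda\in(0,1]$.

**Definition 1** *Let $\mathcal X=\{\pm1\}^b$, and let $B$ be a positive integer. A* dictionary learner *$A$ consists of fixed integer-valued functions $\phi_1,\dots,\phi_D$ on $\mathcal X$, bounded by $B$, and a Boolean circuit. The circuit maps $m$ labeled examples to integers $c_1,\dots,c_D\in[-B,B]$, with $c_i+B$ written in binary. Its hypothesis is $p=\sum_ic_i\phi_i$. The* size *$s$ of $A$ is its total number of NAND gates, input bits and output bits.*

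Examples include learners of halfspaces, polynomial classifiers, and dyadic trees with polynomial leaves. In the last case the dictionary consists of monomials restricted to the cells of the unpruned tree.

Reversing all labels negates the solution of (1), so an SVM cannot know in advance which class is called $+1$. We therefore write $\bar\epsilon(A)$ for the larger of the expected errors of $A$ under the laws of $(X,Y)$ and $(X,-Y)$. This changes no worst-case guarantee over a class closed under label reversal.

Our kernels are randomized, as is allowed in the definition of kernel learning in [8]. A *tagged kernel* is a kernel on $\mathcal X\times\mathcal U$, where $\mathcal U$ is finite and each training or test input receives an independent uniform tag from $\mathcal U$. Tags can be removed in two ways.

*Hashing.* Draw a uniformly random map $H:\mathcal X\to\mathcal U$, and give $x$ the tag $H(x)$. This defines a random kernel on $\mathcal X$. Distinct inputs receive independent tags, so the expected error changes by at most $n^2\max_x\mathbf P\{X=x\}$.

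*Low-order digits.* Suppose $X\in[0,1]^d$ has a density, and the learner sees only its truncation $\bar X$ to $N$ binary digits per coordinate. Divide $[0,1)$ into $|\mathcal U|$ equal intervals, and read the tag from the fractional part of $2^{N'}X_1$, where $N'\ge N$. Averaging the joint density over dyadic cubes of side $2^{-N'}$ preserves the law of $(\bar X,Y)$ and makes the tag uniform and independent of it. On a class that is totally bounded in total variation, this averaging moves every distribution by at most $n^{-2}$ once $N'$ is large. The resulting kernel is deterministic, and the expected error changes by $O(1/n)$.

## 3 Emulation by a Single Convex Program

**Theorem 1** *There is an absolute constant $C$ with the following property. For every dictionary learner $A$ of size $s$ and every $n$, there is a tagged kernel such that, for every distribution of $(X,Y)$,*

$$\mathbf E\{\epsilon(f_n)\}\le\bar\epsilon(A)+\frac{C\,s\log^6(nB)}{n}.$$

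In particular, every polynomial-time dictionary learner is matched, to any inverse polynomial accuracy, by an SVM with polynomially many examples. No margin, noise or realizability assumption is needed.

The construction can be understood as follows. The tags arrange the training points in layers, and the diagonal of the kernel grows rapidly from one layer to the next. A point with label $y$ then behaves like a neuron: it receives an input $u$ from earlier layers and emits $y(1-yu)_+$. We control neither the labels nor the number of points with a given tag, but small groups of points still form reliable gates. A few other points serve as the examples that the circuit reads.

The resulting SVM fits almost every training label, noisy or not. It makes no attempt to minimize the population hinge risk, so the lower bounds of [5] do not apply.

The term $s/n$ is the probability that a test point has a tag reserved for the circuit. This cost is too large for minimax rates, and we remove it in two steps. First, we place the gates in a region where the Bayes label is constant, and arrange that they all predict this label. Second, we run learners in stages, so that the points read by one stage are classified by the preceding stage.

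**Proposition 1** *Fix $R\subset\mathcal X$ and a rational $r\in(0,1]$. Let $A_1,\dots,A_J$ be dictionary learners with common bound $B$ and total size $s$, where $A_j$ uses $m_j$ examples. Put $L=\lceil20\log(nB)\rceil$. There is a constant $C_r$, depending only on $r$, such that if $n\ge C_rsL^6$, then some tagged kernel satisfies*

$$\mathbf E\{\epsilon(f_n)\}-\epsilon^*\le e_J+\frac Ln\sum_{j=1}^Jm_je_{j-1}+\frac{C_r\Delta}n \tag{2}$$

*for every distribution with $\mathbf P\{X\in R\}\ge r$. Here $e_0=1$, $e_j=\bar\epsilon(A_j)-\epsilon^*$, and $\Delta=sL^6$. If $\eta$ has constant sign on $R$ and $|\eta|\ge1/L$ there, then (2) holds with $\Delta=L^4$.*

Theorem 1 is the case $J=1$, $R=\mathcal X$, $r=1$, since its bound is trivial when $n<C_1sL^6$. All remaining proofs appear in Section 7.

## 4 Minimax Rates for Smooth Boundaries

Let $d\ge2$, and write $x=(x',x_d)\in[0,1]^d$.

**Definition 2** *Fix $\gamma,\kappa\ge1$ and positive constants $c_0,\dots,c_4$. Let $\mathcal B$ be the collection of distributions satisfying the following conditions.*

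**A1** (Density): *$X$ has a density with values in $[c_0,c_1]$.*

**A2** (Boundary fragment): *There is a function $g:[0,1]^{d-1}\to[1/4,3/4]$, of Hölder-$\gamma$ norm at most $c_2$, such that $\eta$ has one sign above the graph of $g$ and the opposite sign below it.*

**A3** (Noise): *Off the graph, $c_3|x_d-g(x')|^{\kappa-1}\le|\eta(x)|\le c_4|x_d-g(x')|^{\kappa-1}$.*

The case $\kappa=1$ is bounded, or Massart, noise. Neither the density nor $\eta$ is assumed continuous. Put $\rho=(d-1)/\gamma$. The minimax rate for classes of this form is $n^{-\kappa/(2\kappa+\rho-1)}$; see [12, 13] for $\kappa=1$ and [14] for $\kappa>1$.

**Theorem 2** *For each $n$ there is a random kernel on $[0,1]^d$, drawn independently of the data, such that*

$$\sup_{\mathcal B}\ \bigl(\mathbf E\{\epsilon(f_n)\}-\epsilon^*\bigr)=O\bigl(n^{-\kappa/(2\kappa+\rho-1)}\log^Cn\bigr).$$

*The constants depend only on the parameters of $\mathcal B$. On any subclass that is totally bounded in total variation, the kernel may be taken deterministic.*

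Now replace the hinge loss in (1) by squared loss. The solution becomes a *linear rule*

$$f(x)=\sum_{i=1}^nW_i(x)Y_i,$$

whose weights depend on $x$, on $X_1,\dots,X_n$, and possibly on independent randomness, but not on the labels. Nearest neighbor rules and local polynomial rules also have this form.

**Theorem 3** *For each $d\ge2$ there is $c_d>0$ with the following property. For every $n$ and every linear rule $f$, there is a distribution with $X$ uniform, with $g$ in A2 affine, and with $1/4\le|\eta|\le3/4$, such that*

$$\mathbf E\{\epsilon(f)\}-\epsilon^*\ge\frac{c_d\,n^{-1/d}}{\log n}.$$

Thus, under bounded noise, the best exponent available to the hinge loss tends to $1$ as $\gamma\to\infty$. The best exponent available to squared loss is at most $1/d$, even if the kernel and $\lambda$ are chosen after seeing the unlabeled sample.

## 5 Computing the Kernel

The tagged kernels are given explicitly by (4) below. Suppose the dictionary and membership in $R$ can be evaluated in polynomial time. Each weight in (4) is obtained by expanding polynomially many linear expressions with rational coefficients, and there are at most $n+1$ layers. Hence each kernel value is a rational number that can be computed in time polynomial in $n$, $b$ and $\log B$. The dual of (1) is then a convex quadratic program of polynomial size. For hashing, an $(n+1)$-wise independent map suffices.

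The kernel values nevertheless range over many orders of magnitude. The analysis concerns the exact minimizer of (1), and would not survive ordinary floating point arithmetic.

## 6 Conclusions

Convexity and a data-independent kernel do not prevent a classifier from being adaptive. An SVM can reproduce any efficient search over a fixed dictionary, and on the class $\mathcal B$ it can exploit every degree of boundary smoothness. Linear rules cannot.

Theorem 1 also constrains future lower bounds. Suppose that, on a class closed under label reversal, every tagged kernel has worst-case excess error above $2\delta$ with $n$ examples. Then every dictionary learner with excess error at most $\delta$ has size at least $\delta n/(C\log^6(nB))$. A lower bound for all kernels is therefore a circuit lower bound for all such learners.

Two questions remain open. We have not determined the best SVM rate on the full class of [1], which has more general boundaries, no noise condition, and no lower bound on the density. Nor do we know whether a single kernel, independent of $n$, can attain the rates of Theorem 2.

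## 7 Proofs

We first show that an SVM can evaluate a feedforward network. Let $Z$ be a finite set of *nodes*, with layers $l(z)\in\{1,\dots,l_{\max}\}$ and real weights $w(z,z')$ for $l(z')<l(z)$. A sample places labeled points on nodes. Let $\ell_z(t)$ be the total hinge loss of the points at $z$ when $f(z)=t$. Let $\Pi_z$ be the projection onto the closed interval of minimizers of $\ell_z$. Define, layer by layer,

$$u_z=\sum_{l(z')<l(z)}w(z,z')v_{z'},\qquad f^\circ(z)=\Pi_z(u_z),\qquad v_z=f^\circ(z)-u_z. \tag{3}$$

We call $u_z$ the *input* and $v_z$ the *output* of $z$. An empty node has $v_z=0$ and $f^\circ(z)=u_z$. A node holding one point, with label $y$, has $v_z=y(1-yu_z)_+$.

**Lemma 1** *For every $\delta>0$ there is a kernel on $Z$ such that $\max_z|f_n(z)-f^\circ(z)|\le\delta$ for every sample and every $\lambda\in(0,1]$.*

*Proof.* Choose $\Lambda\ge\max(2,4\sum_{z,z'}|w(z,z')|)$ and $0<\tau\le\Lambda^{-2}$. Define a symmetric matrix by

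$$K(z,z)=\tau^{-l(z)},\qquad K(z,z')=\tau^{-l(z')}w(z,z')\quad\text{if }l(z')<l(z), \tag{4}$$

with zeros between distinct nodes of the same layer. After rescaling to unit diagonal, the absolute off-diagonal row sums are at most $\sqrt\tau\Lambda/4<1$. So $K$ is positive definite.

For $\tilde v\in\mathbb R^Z$, put $\alpha_z=\tau^{l(z)}\tilde v_z$. Then $K\alpha=\tilde v+F\tilde v+G\tilde v$, where

$$(F\tilde v)_z=\sum_{l(z')<l(z)}w(z,z')\tilde v_{z'},\qquad (G\tilde v)_z=\sum_{l(z')>l(z)}\tau^{l(z')-l(z)}w(z',z)\tilde v_{z'}.$$

In the norm $\|\tilde v\|=\max_z\Lambda^{-l(z)}|\tilde v_z|$, we have $\|F\|\le1/4$ and $\|G\|\le\tau\Lambda^2/4\le1/4$. The map $\Phi(u)_z=\Pi_z(u_z)-u_z$ is 1-Lipschitz in each coordinate, and $|\Phi(0)_z|\le1$. Hence $\tilde v\mapsto\Phi(F\tilde v+G\tilde v)$ is a contraction with factor $1/2$. Its fixed point satisfies $\|\tilde v\|\le2/\Lambda\le1$, so $|\alpha_z|\le1$.

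For this fixed point let $f=K\alpha$. Then $f(z)=\Pi_z((F\tilde v+G\tilde v)_z)$ minimizes $\ell_z$. If $\alpha_z>0$, then $f(z)$ is the smallest minimizer. The slopes of $\ell_z$ are integers, so in this case $[-1,0]\subset\partial\ell_z(f(z))$. The case $\alpha_z<0$ is symmetric. Thus $-\lambda\alpha_z\in\partial\ell_z(f(z))$ for all $z$. This is the optimality condition for (1), so $f=f_n$.

Finally, (3) says that $v=\Phi(Fv)$. It follows that $\|\tilde v-v\|\le\tau\Lambda^2/3$, and then that $\|f-f^\circ\|\le\tau\Lambda^2$. Take $\tau\le\delta\Lambda^{-l_{\max}-2}$. $\square$

### 7.1 Proof of Proposition 1

We build a network of the form (3). A *signal* is a linear combination, with coefficients fixed in advance, of the outputs of nodes already placed. Any signal may serve as the input of a later node. Implied constants depend only on $r$. Set

$$M=3/r,\qquad T=4M+4L+7,\qquad\beta=\frac r{1500T},\qquad k=\lceil3L/\beta^2\rceil=O(L^3).$$

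**Tags.** A tag consists of a *role* in $\{1,\dots,n\}$ and *check bits* $\xi\in\{\pm1\}^L$. We allocate disjoint sets of roles as follows.

- A *slot* is a single role. Stage $j$ has $m_j$ *batches* of $L$ slots each.
- A *cell* is a set of $k$ roles. Its members are the tagged inputs that have one of these roles and lie in $R$. There are $L$ *vote cells*, and all other cells are *gate cells*.

The members of each vote cell are merged into a single node. Every other element of $\mathcal X\times\mathcal U$ is its own node.

**A good event.** Let $a_y=\mathbf P\{X\in R,Y=y\}$. Let $\Omega$ be the event that all of the following hold.

1. The training points and the test point have distinct check bits.
2. In each cell, the number $N_y$ of training points with label $y$ satisfies $|N_y-ka_y|\le\beta k$ for both $y$.
3. In some vote cell, $N_+\ne N_-$.
4. Every slot holds at most $L$ training points, and every batch has a slot holding exactly one.
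5. For every slot holding two or more training points, some $l\le L$ has $|\sum_iY_i\xi_{i,l}|\ne1$, where the sum is over those points.

We claim that $\mathbf P(\Omega^c)=O(1/n)$. Condition 1 fails with probability at most $n^22^{-L}$. By Bernstein's inequality, condition 2 fails for a given cell with probability at most $4e^{-L}$. Under condition 2 the vote cells are nonempty. Given their sizes, nonempty cells are tied independently, each with probability at most $1/2$, which handles condition 3.

A slot holds more than $L$ points with probability at most $1/L!$. The role counts are independent Poisson(1) variables conditioned on having sum $n$, an event of probability at least $1/(e\sqrt n)$. So a batch lacks a singleton with probability at most $e\sqrt n(1-1/e)^L$. Finally, a sum of two or more independent random signs has absolute value one with probability at most $3/4$. So condition 5 fails for a given slot with probability at most $(3/4)^L$. A union bound proves the claim. We now work on $\Omega$.

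**The constant signal.** Place the vote nodes in successive layers. Give each the sum of the earlier vote outputs as its input. By (3), a tied node leaves this running sum unchanged, and an untied node resets it to that node's majority label. The final sum is therefore a sign $\sigma$, and condition 2 gives

$$a_\sigma\ge a_{-\sigma}-2\beta. \tag{5}$$

Reversing all labels negates every quantity in (3). We may thus multiply all labels by $\sigma$, provided we multiply $f^\circ$ by $\sigma$ at the end. After this change the constant $1$ is a signal. Write $a=a_\sigma$ and $a'=a_{-\sigma}$. By (5), $r/3\le a\le1$. The construction will not use the value of $a$.

**A comparator.** Put all nodes of a gate cell in a new layer, with a common input $u\ge0$. Their total output is $V(u)=N_+(1-u)_+-N_-(1+u)$, so

$$\bigl|V(u)/k-a(1-u)_++a'(1+u)\bigr|\le\beta(2+u). \tag{6}$$

For a signal $t\ge-T$, let $u_\pm(t)=1+(t\pm1)/(4T)\ge1/2$. Using four new gate cells, form the signal

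$$S(t)=\frac{4T}k\bigl[V_1(u_+(t))-V_2(u_-(t))-V_3(u_+(0))+V_4(u_-(0))\bigr].$$

Let $\operatorname{clip}(t)=\max(-1,\min(1,t))$. The terms involving $a'$ cancel, and $(-t-1)_+-(1-t)_+=\operatorname{clip}(t)-1$. Therefore (6) gives

$$|S(t)-a\operatorname{clip}(t)|\le\beta(48T+2|t|)\le\frac r{30}\max(1,|t|/T). \tag{7}$$

To handle large inputs, consider the update $t'=t/2+MS(t)$. Since $1\le Ma\le T/4$, (7) shows that $t\ge1$ implies $t'\ge1$, that $t\le-1$ implies $t'\le-1$, and that

$$|t'|\le0.85\max(|t|,T).$$

In particular $t'\ge-T$. Starting from $-T\le t\le T+24nB^2$, a fixed number $O(L)$ of updates, each using new cells, brings the signal into $[-T,T]$. Apply $S$ once more, and call the result $\operatorname{Cmp}(t)$. Throughout this range of $t$,

$$|\operatorname{Cmp}(t)|\le1.1a,\qquad |\operatorname{Cmp}(t)-a\operatorname{sign}t|\le a/10\quad\text{if }|t|\ge1. \tag{8}$$

A comparator uses $O(L^4)$ roles, and all its nodes have inputs at least $1/2$.

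**Logic.** Say that a signal *represents* a bit $\zeta\in\{\pm1\}$ if it is within $a/10$ of $a\zeta$. The signal $t_0=\operatorname{Cmp}(1)$ represents $+1$, or "true." If $t_1,t_2$ represent bits, then $t_0-t_1-t_2$ is within $0.3a$ of $-a$ when both are true, and of $a$ or $3a$ otherwise. Hence $\operatorname{Cmp}(2M(t_0-t_1-t_2))$ represents their NAND. Any Boolean circuit can now be evaluated with one comparator per gate.

**Reading examples.** Suppose every node of a slot has input of absolute value at most $1/(4L)$. Each occupied node then outputs its label, to within $1/(4L)$. Let $\chi(z)$ be the constant $1$, a check bit of $z$, or one of its $b$ input bits. The signal $\sum_z\chi(z)v_z$, summed over the slot, is within $1/4$ of the integer $\sum_iY_i\chi(z_i)\in[-L,L]$, where $z_i$ is the node of the $i$th point.

Subtract each of $\pm1/2$ and $\pm3/2$ from this signal, multiply by four, and apply comparators. This determines whether the integer is $1$, $-1$, or neither. By condition 5, the results for the check bits tell whether the slot is a singleton. If it is, the other results give its label and its input bits. Thus $O(L(L+b))$ comparators suffice to represent the example in the first singleton slot of a batch.

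**Precise outputs.** Let $t$ represent $\zeta$. We construct a signal within $1/(4nB^2)$ of $\zeta$ itself. Put $\omega_0=0$ and $\delta_i=(1-r/20)^i$. While $\delta_i>1/(4nB^2)$, define

$$g_i=\operatorname{Cmp}\Bigl(\frac{2(1-\omega_i)}{\delta_i}\Bigr)-\operatorname{Cmp}\Bigl(\frac{2(1+\omega_i)}{\delta_i}\Bigr)+t,\qquad\omega_{i+1}=\omega_i+\frac{\delta_i}4g_i.$$

We show by induction that $|\zeta-\omega_i|\le\delta_i$. Under this hypothesis both comparator inputs lie in $[-2,24nB^2]$. If $\zeta=1$, the second input is at least $2$, and the last two terms of $g_i$ cancel to within $a/5$. If $\zeta=-1$, the first and third terms cancel in the same way. In both cases $|g_i|\le1.3a$.

If $|\zeta-\omega_i|\ge\delta_i/2$, then (8) also gives $g_i\operatorname{sign}(\zeta-\omega_i)\ge0.7a$. The update does not overshoot, and reduces the error by at least $0.7a\delta_i/4\ge r\delta_i/20$. Otherwise the new error is at most $\delta_i/2+1.3\delta_i/4<\delta_{i+1}$. This completes the induction. The procedure uses $O(L)$ comparators.

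**Assembly.** Let $\theta=1/(8LnB^2)$ and $\tilde p_0=0$. For $j=1,\dots,J$, place the slots of stage $j$ in a new layer, giving each node with observation $x$ the input $\theta\tilde p_{j-1}(x)$. Read one example from each batch, evaluate the circuit of $A_j$, and make its output bits precise.

For fixed $x$, the hypothesis $p_j(x)$ is an affine function of at most $n$ output bits, each with coefficient at most $B^2$ in absolute value. Substituting the precise bits yields a signal $\tilde p_j(x)$ with

$$|\tilde p_j(x)-p_j(x)|\le1/4.$$

Since $|p_j(x)|\le nB^2$, we have $|\theta\tilde p_j(x)|\le1/(4L)$, as the next reading step requires. After stage $J$, put all remaining nodes in a last layer, with inputs $\theta\tilde p_J(x)$.

The network has $O(sL^2)$ comparators, and so uses $O(sL^6)$ roles. These are available if $C_r$ is large enough. Take the kernel of Lemma 1 with $\delta=\theta/2$, and regard it as a kernel on $\mathcal X\times\mathcal U$.

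**The error.** Return to the original labels. Unless it is a vote node, the test point's node is empty. Since each $p_j$ is integer-valued, $f_n$ has the following signs at the test point:

- in a gate cell, the sign $\sigma$;
- in a slot of stage $j\ge2$, the sign of $\sigma p_{j-1}(X)$, whenever this is nonzero;
- in the last layer, the sign of $\sigma p_J(X)$, whenever this is nonzero.

A zero value of $p_j$ already counts as an error of $A_j$.

The examples read at stage $j$ are selected by their roles alone. Given the roles, they are therefore independent draws from the original distribution. They are also independent of $\sigma$, which depends only on points with vote roles. To define these objects outside $\Omega$, use a fresh example for any batch without a singleton, and set $\sigma=1$ if all votes are tied. The learner $A_j$ receives labels multiplied by $\sigma$, so $\sigma p_j$ has expected excess error at most $e_j$.

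The role of the test point is independent of everything else. It is a slot of stage $j$ with probability $Lm_j/n$, and a vote role with probability $O(L^4/n)$. Gate roles have total probability $O(sL^6/n)$. Since the conditional excess error given $X$ is nonnegative, adding these contributions and $\mathbf P(\Omega^c)$ proves (2) with $\Delta=sL^6$.

Under the additional hypothesis on $R$, we have $|a_+-a_-|\ge r/L>2\beta$. By (5), $\sigma$ is then the Bayes label on $R$. Gate cells contribute no excess error, and we may take $\Delta=L^4$. $\square$

### 7.2 Proof of Theorem 2

We need a learner of nearly linear size. It refines piecewise polynomials from coarse to fine, in the manner of chaining algorithms for regression [15]. Constants now depend on the parameters of $\mathcal B$, and we assume $n$ is large.

**Lemma 2** *Truncate each coordinate to $N=\lceil5\log_2n\rceil$ binary digits, and put $\vartheta=\kappa/(2\kappa+\rho-1)$. For each $m\le n$ there is a dictionary learner using $m$ examples, with $B=n^{O(1)}$ and size $m\log^{O(1)}n$, whose expected excess error on $\mathcal B$ is $O((\log^2n/m)^\vartheta)$.*

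*Proof.* We first ignore truncation. The majority label among examples with $x_d\ge7/8$ gives the sign of $\eta$ above the graph, except with probability $e^{-cm}$. Assume this sign is positive. Split the sample into $\lfloor\log_2n\rfloor$ parts of size $m'=\lfloor m/\log_2n\rfloor$.

Let $h_j=2^{-j}$ and $w_j=2^{-\lceil\gamma j\rceil}$. Consider a dyadic cube $Q\subset[0,1]^{d-1}$ with side $h_j$ and lower corner $x_Q$. Call a polynomial of degree at most $\lceil\gamma\rceil-1$ *admissible* if its coefficients in the variables $(x'-x_Q)/h_j$ are integer multiples of $w_j$. Rounding a Taylor polynomial gives an admissible $u^*$ with $\sup_Q|u^*-g|\le C_0w_j$.

We will choose a constant $C_1\ge6C_0$, and then a first level $j_0\ge1$ with $C_1w_{j_0}\le1$. The learner aims to maintain admissible polynomials $u_Q$ with

$$\sup_Q|u_Q-g|\le C_1w_j. \tag{9}$$

The *candidates* on $Q$ are the admissible polynomials whose coefficients are within $C_2w_j$ of those of the parent cube's polynomial, re-expanded on $Q$. At level $j_0$ the parent polynomial is zero. There are $O(1)$ candidates. Suppose $j=j_0$, or (9) holds for the parent. By equivalence of norms on polynomials, $u^*$ is a candidate if the constant $C_2$ is large enough, and all candidates are within $O(w_j)$ of $g$. Let $u_Q$ be the candidate $u$ for which $x_d-u(x')$ makes the fewest errors on the $j$th part of the sample in the column $Q\times[0,1]$.

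The excess error of $u^*$ on this column is at most $c_1c_4|Q|(C_0w_j)^\kappa/\kappa$. Suppose a candidate $u$ violates (9). A polynomial of bounded degree has absolute value at least half its supremum on a fixed fraction $\nu>0$ of a cube. Applying this to $u-u^*$ shows that $|u-g|\ge C_1w_j/4$ on that fraction of $Q$. Since $C_1w_j/4\le1/4$ and $g\in[1/4,3/4]$, the excess error of $u$ on the column is at least

$$c_0c_3\nu|Q|(C_1w_j/4)^\kappa/\kappa.$$

Choose $C_1$ so that this is at least twice the bound for $u^*$. The losses of $u$ and $u^*$ differ with probability $O(|Q|w_j)$. By Bernstein's inequality, conditionally on the earlier parts of the sample, $u$ is selected with probability at most $\exp(-cm'h_j^{d-1}w_j^{2\kappa-1})$.

Run through all levels $j\ge j_0$ for which $m'h_j^{d-1}w_j^{2\kappa-1}\ge C_3\log n$. These levels satisfy $j\le\log_2n$ and contain $O(m)$ cubes in total. If $C_3$ is large, (9) holds throughout with probability $1-O(1/n)$. At the last level, $w_j^{2\kappa+\rho-1}=O(\log^2n/m)$, and the excess error is $O(w_j^\kappa)$, as required. If no level qualifies, then $m=O(\log^2n)$ and the claimed bound is trivial.

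Now consider truncation, which preserves membership in the cubes used. Every candidate is $O(1)$ on its cube, because $\sum_jw_j<\infty$, and hence has Lipschitz constant $O(n)$ there. Truncation can therefore affect the sign of $x_d-u(x')$ only if $|x_d-u(x')|=O(n2^{-N})$. Each point is compared with $O(1)$ candidates that are independent of it. By A1, no training or test comparison is affected, except with probability $O(1/n)$.

After multiplication by a power of two, the final hypothesis is an integer combination of $2^Nx_d$ and of the monomials in $2^N(x'-x_Q)$ restricted to the final cubes $Q$. All these integers are of size $n^{O(1)}$.

At each level, the learner sorts the examples by cube in the order of the dyadic tree, and scans them alongside the list of parent polynomials. With merge sort, the whole computation takes $m\log^{O(1)}n$ steps on a multitape Turing machine. By the theorem of Pippenger and Fischer [16], $t$ such steps can be simulated by a circuit of size $O(t\log t)$. $\square$

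Apply Proposition 1 to the truncated inputs, with $R=\{x_d\ge7/8\}$ and a positive rational $r\le c_0/8$. On $R$, the function $\eta$ has constant sign and $|\eta|\ge c_38^{1-\kappa}\ge1/L$. So $\Delta=L^4$.

Let $A_j$ be the learner of Lemma 2 with $m_j=2^j$, and take $J$ as large as the size condition permits. Then $n/\log^{O(1)}n\le2^J\le n/L$. Truncation can only increase the Bayes error, so (2) remains valid when all excess errors are measured from the original $\epsilon^*$. Since $\mathcal B$ is closed under label reversal, $e_j=O((2^{-j}\log^2n)^\vartheta)$. Because $\vartheta<1$,

$$e_J+\frac Ln\sum_{j=1}^J2^je_{j-1}=O\bigl((2^{-J}\log^2n)^\vartheta\bigr)=O\bigl(n^{-\vartheta}\log^{O(1)}n\bigr).$$

Finally, remove the tags as in Section 2. Hashing costs at most $c_1n^22^{-Nd}$. On a totally bounded subclass, using low-order digits costs $O(1/n)$. $\square$

### 7.3 Proof of Theorem 3

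We move the boundary by adding to $\eta$ a thin oscillating ridge, which a linear rule cannot detect in most directions. Constants depend only on $d$.

Take a bounded, compactly supported function $\varphi$ on $\mathbb R$ with integral one and vanishing moments of orders $1,\dots,d$. Dilate it until $|\varphi|\le1/4$. Put

$$\psi=\tfrac12\mathbf 1_{[-1,1]}-\tfrac12\mathbf 1_{[-1,1]}*\varphi,\qquad F_\pm(y)=\tfrac12\operatorname{sign}(y)\mathbf 1\{|y|>1\}\pm\psi(y).$$

Then $1/4\le|F_\pm|\le3/4$, and $F_\pm$ changes sign only at $\mp1$. Also $\psi\in L^2$ and $\hat\psi(\omega)=O(|\omega|^{d+1})$ near zero. Hence $\psi$ satisfies the ridgelet admissibility condition of Candès [17] in the form

$$\int|\hat\psi(\omega)|^2|\omega|^{1-d}\,d\omega<\infty. \tag{10}$$

Let $h=c_*n^{-1/d}/\log n\le0.05$, where $c_*$ is a small constant. Draw a slope $q$ uniformly from $[0,1/(10d)]^{d-1}$, an intercept $t$ uniformly from $[0.3,0.6]$, and a uniform sign. Let $X$ be uniform, and set

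$$\eta(z)=F_\pm\bigl((z_d-t-\langle q,z'\rangle)/h\bigr).$$

Each of these distributions has the properties in the theorem.

Fix a test point $x$ with $x_d\in[0.45,0.55]$, and substitute $t=x_d-\langle q,x'\rangle-hy$ with $|y|<1$. These intercepts all lie in $[0.3,0.6]$, and the Bayes label at $x$ is the chosen sign. Since $|dt|=h\,dy$, it suffices to prove, uniformly in $x$ and $y$, that

$$\mathbf E_q\bigl[\mathbf P_+\{f(x)\le0\}+\mathbf P_-\{f(x)\ge0\}\bigr]\ge c. \tag{11}$$

The average excess error is then at least a constant times $h$.

Define vectors $\Psi_z$, in $L^2$ of the law of $q$, by

$$\Psi_z(q)=\psi\bigl(y+(z_d-x_d-\langle q,z'-x'\rangle)/h\bigr).$$

We claim that

$$\|\Psi_z\|^2\le\frac{Ch}{|z-x|},\qquad\|\mathbf E\{\Psi_X\otimes\Psi_X\}\|\le Ch^d. \tag{12}$$

The first bound is immediate if $|z-x|=O(h)$. Otherwise, $\Psi_z\ne0$ forces $|z'-x'|\ge|z-x|/4$, and $\Psi_z$ is supported on a slab of slopes of width $O(h/|z'-x'|)$.

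For the second bound, let $V\in L^2([0,1]^d)$. Plancherel's identity in one dimension and the Cauchy–Schwarz inequality give

$$\Bigl|\int V(z)\Psi_z(q)\,dz\Bigr|^2\le C\int h^2|\hat\psi(h\omega)|^2|\omega|^{1-d}d\omega\ \int|\hat V(\omega q,-\omega)|^2|\omega|^{d-1}d\omega.$$

The first integral on the right is $O(h^d)$ by (10). The map $(q,\omega)\mapsto(\omega q,-\omega)$ has Jacobian $|\omega|^{d-1}$, so the average of the second integral over $q$ is $O(\|V\|_2^2)$. This proves (12).

We use Rudelson's inequality [18] in its dimension-free form [19]. If $\Psi_1,\dots,\Psi_n$ are i.i.d. vectors in a Hilbert space with $\|\Psi_i\|^2\le M_0$, then

$$\mathbf E\Bigl\|\sum_i\Psi_i\otimes\Psi_i\Bigr\|\le C\bigl(n\|\mathbf E\{\Psi_1\otimes\Psi_1\}\|+M_0\log n\bigr).$$

Choose $c'>0$ so that, with probability at least $3/4$, no $X_i$ is within $c'n^{-1/d}$ of $x$. Apply the inequality to $\Psi_{X_i}\mathbf 1\{|X_i-x|\ge c'n^{-1/d}\}$. By (12) and Markov's inequality, with probability at least $1/2$,

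$$\Bigl\|\sum_i\Psi_{X_i}\otimes\Psi_{X_i}\Bigr\|\le C\bigl(nh^d+hn^{1/d}\log n\bigr)\le C'c_*.$$

Condition on such a design and on the randomness of the rule. The weight vector $W=(W_i(x))$ is now fixed, and does not depend on $q$. If $W=0$, both events in (11) occur, so normalize $\|W\|_2=1$. For at least half of the slopes,

$$\Bigl|\sum_iW_i\Psi_{X_i}(q)\Bigr|\le\sqrt{2C'c_*}.$$

The conditional means $\mu_\pm$ of $f(x)$ under the two signs differ by twice this sum. For these slopes, therefore, either $\mu_+\le\sqrt{2C'c_*}$ or $\mu_-\ge-\sqrt{2C'c_*}$.

Under either sign, the noise $Z=\sum_iW_i(Y_i-\eta(X_i))$ has mean zero, variance in $[7/16,1]$, and bounded fourth moment. By Hölder's inequality, $\mathbf EZ_+=\mathbf EZ_-=\mathbf E|Z|/2$ is bounded below. The Paley–Zygmund inequality then gives an absolute constant $c''>0$ such that $\mathbf P\{Z>c''\}\ge c''$ and $\mathbf P\{Z<-c''\}\ge c''$. Choose $c_*$ with $\sqrt{2C'c_*}<c''$. Under one of the two signs, $f(x)$ then has the wrong sign with conditional probability at least $c''$. This proves (11). $\square$
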